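\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Identifiability of Mixed Covariance Kernels in Gaussian Process Regression: Short Proofs and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian process regression (GPR) often uses a sum of covariance kernels, whose parameters can be interpreted only if the kernel matrix determines them. \citet{kim2021} stated two identifiability theorems, one for the sum of a radial basis function (RBF) kernel and a periodic kernel, and one for the sum of two RBF kernels. In this paper, we replace their nine lemmas by two elementary ones. The 2-RBF theorem is proved as stated. The RBF-periodic theorem is false as stated, and we give exact counterexamples with three, four and five points. We prove it under its original hypothesis for all designs with at least six distinct points, and for all smaller designs outside one explicit family.
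\end{abstract}

\noindent\textbf{Keywords:} Exponential sum, Gaussian process, Identifiability, Periodic kernel, Radial basis function.

\section{Introduction}

In Gaussian process regression (GPR), assumptions about the regression function are expressed through a covariance kernel. A smooth trend is commonly described by a radial basis function (RBF) kernel, and a seasonal pattern by a periodic kernel. When several effects are present, their kernels are added, as in the analysis of birth data in \citet{gelman2013}.

The fitted parameters of such a sum are then read as the sizes and time scales of the effects. This presupposes that different parameters give different kernel matrices on the observed covariates, which we call the design. \citet{kim2021} studied this question for the RBF-periodic model and the 2-RBF model. Their arguments are rank computations, organized in nine lemmas and divided into cases according to the position of the design points and to which length scales coincide.

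In this paper, we treat each model with one short lemma. For the RBF-periodic model, we subtract two columns of the kernel matrix. The periodic kernel disappears, and what remains determines the RBF kernel. For the 2-RBF model, we count the zeros of an exponential sum. The RBF-periodic theorem cannot be proved exactly as Kim and Lee state it, because it fails on some small designs. We show that every counterexample has at most five points, and that this bound is attained.

Identifiability of mixtures has been studied at least since \citet{teicher1963}. For Gaussian processes, \citet{chen2023} consider mixtures of Mat\'ern kernels, and \citet{qaqish2025} consider kernels that are holomorphic around zero, including the RBF and periodic kernels. These two papers concern the law of the whole process, whereas only a finite kernel matrix is available here. For that problem, the closest work we know is \citet{kim2021}.

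Two of our ingredients are borrowed. Cancelling the periodic kernel between distances at which it takes the same value is an idea from Lemma 3.5 of \citet{kim2021}. The bound on the zeros of an exponential sum and its proof by Rolle's theorem are classical \citep{laguerre1883,polya1976}. Such bounds are a standard tool for mixtures \citep{lindsay1993}, and Kim and Lee use Rolle's theorem for a special case in their Lemma 3.6. Our contributions are the centering of the design that leads to Lemma \ref{lem:ratio} below, the corrected theorem, and the counterexamples. Beyond calculus, the proofs of the two theorems use only Euler's product for $\sinh$.

Section \ref{sec:results} fixes the notation and states the theorems, and Section \ref{sec:proofs} proves them. Section \ref{sec:examples} contains the counterexamples, on which the proofs do not depend. Section \ref{sec:discussion} locates the error in the earlier argument and describes what is left undecided.

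\section{Identifiability of the Two Mixed Kernel Models}\label{sec:results}

\subsection{Notation}

The observations are $y_k=f(x_k)+\epsilon_k$ for $k=1,\dots,n$, where $f$ is a centered Gaussian process with covariance kernel $K$ and the $\epsilon_k$ are independent Gaussian errors. The kernel matrix is $G=[K(x_i,x_j)]$. A repeated covariate only repeats a row and a column of $G$, so we take $x_1,\dots,x_n\in\mathbb{R}^d$ to be distinct. We write
\[
X=\{\lVert x_i-x_j\rVert : 1\le i,j\le n\}
\]
for the set of distances, which contains $0$. The two kernels are
\begin{align*}
K_{RBF}(x,x';\theta)&=\sigma^2\exp\Big(-\frac{\lVert x-x'\rVert^2}{l^2}\Big), & \theta&=(\sigma,l),\\
K_{period}(x,x';\eta)&=\tau^2\exp\Big(-\frac{2\sin^2(\pi(x-x')/p)}{s^2}\Big), & \eta&=(\tau,s).
\end{align*}
All parameters are positive, the period $p$ is known, and the periodic kernel requires $d=1$. The corresponding kernel matrices are $G_{RBF}(\theta)$ and $G_{period}(\eta)$.

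\subsection{Identifiability theorems}

The RBF-periodic model has $G=G_{RBF}(\theta)+G_{period}(\eta)$. The 2-RBF model has $G=G_{RBF}(\theta_1)+G_{RBF}(\theta_2)$, labeled so that $l_1<l_2$. Following \citet{kim2021}, we call a model \emph{identifiable} if $G$ determines its four kernel parameters.

Their Theorem 2.1 asserts that the RBF-periodic model is identifiable under the following hypothesis.
\begin{itemize}
\item[(H)] There are design points with $x_j-x_i=mp$ for a positive integer $m$, and some $\beta\in X$ is not an integer multiple of $p$.
\end{itemize}
Section \ref{sec:examples} shows that (H) is not always enough. The corrected statement is as follows.

\begin{theorem}[RBF-periodic model]\label{thm:periodic}
Assume {\rm (H)}, and let $U$ be the set of nonzero distances from the midpoint $(x_i+x_j)/2$ to the design points. The RBF-periodic model is identifiable if
\begin{itemize}
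\item[\rm (a)] some design point lies outside $[x_i,x_j]$, or
\item[\rm (b)] $|U|\ge 3$.
\end{itemize}
In particular, {\rm (H)} alone implies identifiability whenever $n\ge 6$.
\end{theorem}

Thus a design satisfying (H) can fail to be identifiable only if its two extreme points are the only pair a whole number of periods apart and, after these are moved to $\pm1$ by a shift and a rescaling, the design is contained in
\begin{equation}\label{eq:exceptional}
\{-1,-u,0,u,1\}\qquad\text{for some } 0<u<1.
\end{equation}
We call such designs \emph{exceptional}.

The second result is Theorem 2.2 of \citet{kim2021}, unchanged.

\begin{theorem}[2-RBF model]\label{thm:rbf}
In any dimension $d$, the 2-RBF model is identifiable whenever $|X|\ge4$.
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:periodic}}

The matrix $G$ does not change if we shift the design, or multiply the design, $l$ and $p$ by a common positive factor. We may therefore assume $x_i=-1$ and $x_j=1$. Then $U=\{|x_k|:x_k\ne0\}$ and $1\in U$. Since $x_i$ and $x_j$ are a whole number of periods apart, columns $i$ and $j$ of $G_{period}$ are equal. Hence
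\begin{equation}\label{eq:columns}
G_{kj}-G_{ki}=\sigma^2 g_{1/l^2}(x_k),\qquad k=1,\dots,n,
\end{equation}
where, for $t>0$,
\[
g_t(u)=e^{-t(u-1)^2}-e^{-t(u+1)^2}=2e^{-t(u^2+1)}\sinh(2tu).
\]
The function $g_t$ is odd, and positive for $u>0$. The next lemma lets us recover $l$ from \eqref{eq:columns}.

\begin{lemma}\label{lem:ratio}
For $a>b>0$, the ratio $R=g_a/g_b$
\begin{itemize}
\item[\rm (a)] is strictly decreasing on $[1,\infty)$, and
\item[\rm (b)] takes each value at most twice on $(0,\infty)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) With $z=e^{-4bu}$, we have
\[
R(u)=e^{-(a-b)(u-1)^2}\cdot\frac{1-z^{a/b}}{1-z}.
\]
Both factors are positive, and the first is strictly decreasing for $u\ge1$. The second is the slope of the chord of the convex function $y\mapsto y^{a/b}$ over $[z,1]$. It increases with $z$, and so decreases with $u$.

(b) Euler's product $\sinh y=y\prod_{k\ge1}\big(1+y^2/(\pi^2k^2)\big)$ gives, for $v>0$,
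\[
\log R(\sqrt v)=\log\frac ab-(a-b)(v+1)+\sum_{k\ge1}\log\frac{\pi^2k^2+4a^2v}{\pi^2k^2+4b^2v}.
\]
The $k$th summand has second derivative
\[
\Big(v+\frac{\pi^2k^2}{4b^2}\Big)^{-2}-\Big(v+\frac{\pi^2k^2}{4a^2}\Big)^{-2}<0.
\]
So $\log R(\sqrt v)$ is an affine function plus a convergent sum of strictly concave functions. It is therefore strictly concave, and takes no value three times.
\end{proof}

Now let $(\theta_1,\eta_1)$ and $(\theta_2,\eta_2)$ give the same $G$. Put $a=1/l_1^2$ and $b=1/l_2^2$, labeled so that $a\ge b$. By \eqref{eq:columns} and oddness,
\[
g_a(u)/g_b(u)=\sigma_2^2/\sigma_1^2\qquad\text{for all }u\in U.
\]
Under condition (a), $U$ contains $1$ and a number larger than $1$. Under condition (b), it contains three numbers. In either case Lemma \ref{lem:ratio} excludes $a>b$. Hence $a=b$, and then $\sigma_1=\sigma_2$.

It follows that $G_{period}(\eta_1)=G_{period}(\eta_2)$. A diagonal entry gives $\tau_1=\tau_2$. An entry at distance $\beta$ then gives $s_1=s_2$, because $\sin(\pi\beta/p)\ne0$.

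Finally, $n\le2|U|+1$, so $n\ge6$ implies condition (b). \qed

\subsection{Proof of Theorem \ref{thm:rbf}}

An RBF kernel is an exponential function of the squared distance, so the following classical fact applies.

\begin{lemma}\label{lem:zeros}
Let $\lambda_1,\dots,\lambda_N$ be distinct real numbers and $c_1,\dots,c_N\in\mathbb{R}$. If $F(z)=\sum_{k=1}^Nc_ke^{\lambda_kz}$ has at least $N$ distinct real zeros, then every $c_k$ is $0$.
\end{lemma}

\begin{proof}
This is clear for $N=1$. For $N>1$, Rolle's theorem gives $N-1$ distinct zeros of
\[
\big(e^{-\lambda_Nz}F(z)\big)'=\sum_{k<N}c_k(\lambda_k-\lambda_N)e^{(\lambda_k-\lambda_N)z}.
\]
By induction $c_k=0$ for $k<N$, and then $c_N=0$ as well.
\end{proof}

Let $(\theta_{11},\theta_{12})$ and $(\theta_{21},\theta_{22})$ give the same $G$. Then
\[
\sigma_{11}^2e^{-z/l_{11}^2}+\sigma_{12}^2e^{-z/l_{12}^2}-\sigma_{21}^2e^{-z/l_{21}^2}-\sigma_{22}^2e^{-z/l_{22}^2}
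\]
vanishes at $z=x^2$ for each $x\in X$, and so has at least four zeros. By Lemma \ref{lem:zeros}, all coefficients are zero once terms with equal exponents are collected. Within each model the exponents are distinct and the weights are positive, so each term of one model must equal a term of the other. The orderings $l_{11}<l_{12}$ and $l_{21}<l_{22}$ give $\theta_{11}=\theta_{21}$ and $\theta_{12}=\theta_{22}$. \qed

\section{Numerical Examples}\label{sec:examples}

\subsection{RBF-periodic model}

All designs in this subsection satisfy (H) and are exceptional. Write
\[
D(x)=\sigma_1^2e^{-x^2/l_1^2}-\sigma_2^2e^{-x^2/l_2^2}.
\]
Two parameter vectors give the same $G$ exactly when
\begin{equation}\label{eq:match}
D(x)=K_{period}(x,0;\eta_2)-K_{period}(x,0;\eta_1)\qquad\text{for all }x\in X.
\end{equation}

\subsubsection{Counterexamples with three points}\label{sec:three}

Take $p=2$ and the design $\{0,1,2\}$. The two choices
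\[
(\sigma^2,\ e^{-1/l^2},\ \tau^2,\ e^{-2/s^2})=\Big(256,\ \frac12,\ 87,\ \frac1{29}\Big)\quad\text{and}\quad\Big(243,\ \frac13,\ 100,\ \frac12\Big)
\]
both give
\[
G=\begin{pmatrix}343&131&103\\131&343&131\\103&131&343\end{pmatrix}.
\]
This disproves Theorem 2.1 of \citet{kim2021} as stated.

In fact, every three-point exceptional design is a counterexample, even when it has four distinct distances. After a reflection the design is $\{-1,u,1\}$ with $0\le u<1$. Here $2$ is an integer multiple of $p$, and $1-u$ and $1+u$ are not. Consider
\[
Q(t)=\frac{g_t(u)}{g_t(1)}=e^{t(1-u^2)}\,\frac{\sinh(2tu)}{\sinh(2t)},\qquad t>0.
\]
If $u=0$, then $Q$ is constant. If $u>0$, then $Q(t)=u+u(1-u^2)t+O(t^2)$ as $t\to0$, and $Q(t)\to0$ as $t\to\infty$, so $Q$ is continuous and not monotone. In both cases $Q(a)=Q(b)$ for some $a\ne b$. Choose
\[
l_1^2=1/a,\qquad l_2^2=1/b,\qquad\sigma_1^2=1/g_a(1),\qquad\sigma_2^2=1/g_b(1).
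\]
Then $D(0)=D(2)$ and $D(1-u)=D(1+u)$. The periodic kernel equals $\tau^2$ at distances $0$ and $2$, and $\tau^2r$ at distances $1\pm u$, where $r$ runs through $(0,1)$ as $s$ varies. So \eqref{eq:match} holds with
\[
\tau_2^2=\tau_1^2+D(0),\qquad r_1=\frac12,\qquad r_2=\frac{\tau_1^2/2+D(1-u)}{\tau_1^2+D(0)}.
\]
For large $\tau_1$ we have $\tau_2^2>0$ and $0<r_2<1$, as required.

\subsubsection{Counterexamples with four and five points}

Take $p=4$ and the design $\{0,1,2,3,4\}$, that is, five consecutive quarters with a yearly period. Put $\rho=e^{-1/l^2}$ and $r=e^{-1/s^2}$, which range freely over $(0,1)$. At distances $x=0,\dots,4$, the RBF kernel equals $\sigma^2\rho^{x^2}$, and the periodic kernel equals $\tau^2$ times $1,r,r^2,r,1$.

We first choose the RBF parameters. Let $\phi(\rho)=\rho/(1+\rho^8)$ and $\rho_2=0.52$. Since
\[
\phi(1)=0.5<\phi(\rho_2)=0.517\ldots<\phi(3/4)=0.681\ldots,
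\]
there is $\rho_1\in(3/4,1)$ with $\phi(\rho_1)=\phi(\rho_2)$. Set $\sigma_k^2=1/(1-\rho_k^{16})$ for $k=1,2$. Then
\begin{equation}\label{eq:symmetry}
D(0)-D(4)=1-1=0,\qquad D(1)-D(3)=\phi(\rho_1)-\phi(\rho_2)=0.
\end{equation}
We also need three inequalities.
\begin{itemize}
\item[(i)] $D(x)>0$ for all $x$, because $\rho_1>\rho_2$ and $\sigma_1>\sigma_2$.
\item[(ii)] $D(0)<D(1)$, because $\sigma_k^2(1-\rho_k)=1/(1+\rho_k+\dots+\rho_k^{15})$ is smaller for $k=1$ than for $k=2$.
\item[(iii)] $D(0)-2D(1)+D(2)<0$. Indeed, the convex polynomial $1-2\rho+\rho^4$ is negative at $3/4$ and zero at $1$, hence negative at $\rho_1$, while it is positive at $\rho_2$.
\end{itemize}

We now choose the periodic parameters. By (i) and (iii), the polynomial $D(2)-(r+r^2)D(1)+r^3D(0)$ is positive at $r=0$ and negative at $r=1$. Let $r_2\in(0,1)$ be a root, and put
\[
r_1=r_2^2,\qquad\tau_1^2=\frac{D(1)-r_2D(0)}{r_2-r_1},\qquad\tau_2^2=\frac{D(1)-r_1D(0)}{r_2-r_1}.
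\]
Both fractions are positive by (i) and (ii). For $x=0,1,2$, the values of $\tau_2^2r_2^x-\tau_1^2r_1^x$ are
\[
D(0),\qquad D(1),\qquad(r_1+r_2)D(1)-r_1r_2D(0)=D(2).
\]
Together with \eqref{eq:symmetry}, this proves \eqref{eq:match}. Since $\rho_1\ne\rho_2$, the model is not identifiable, and the bound $n\ge6$ in Theorem \ref{thm:periodic} cannot be lowered.

The same parameters work on the subdesigns $\{0,1,3,4\}$ and $\{0,2,3,4\}$. Hence both four-point patterns allowed by \eqref{eq:exceptional} up to reflection, namely $\{-1,-u,u,1\}$ and $\{-1,0,u,1\}$, also contain counterexamples.

\subsubsection{An identifiable exceptional design}

Take $p=3$ and the design $\{0,1,5,6\}$, which also has the pattern $\{-1,-u,u,1\}$. A periodic kernel takes the same value at distances $1$, $4$ and $5$. So \eqref{eq:match} gives a constant $c$ such that $\sigma_1^2e^{-z/l_1^2}-\sigma_2^2e^{-z/l_2^2}-c$ vanishes at $z=1,16,25$. Lemma \ref{lem:zeros} yields $\theta_1=\theta_2$, and $\eta_1=\eta_2$ follows as in the proof of Theorem \ref{thm:periodic}.

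\subsection{2-RBF model}

As Kim and Lee observed, $|X|=3$ is not enough. For a simple instance, take the vertices of a unit square, whose squared distances are $z=0,1,2$. At these three values,
\[
(1/5)^z+3\,(3/5)^z=3\,(2/5)^z+(4/5)^z,
\]
so two different 2-RBF kernels have the same kernel matrix.

\section{Discussion}\label{sec:discussion}

We have proved the 2-RBF theorem of \citet{kim2021} in full, and their RBF-periodic theorem for every design outside an exceptional family with at most five points. Within that family, all three-point designs are non-identifiable, and every four- and five-point pattern contains a non-identifiable design. Some exceptional designs are nevertheless identifiable, and we have not classified those with four or five points.

The error in the earlier argument is in the proof of their Lemma 3.5. It applies their Lemma 3.4, proved for a ratio with numerator $e^{-(x+p)^2/l^2}-1$, to a ratio with numerator $e^{-(x+p)^2/l^2}-e^{-x^2/l^2}$. The argument considers two configurations of distances, $\{0,q,mp,mp+q\}$ and $\{0,q,mp-q,mp\}$, with $q>0$ not a multiple of $p$. The first implies condition (a) of Theorem \ref{thm:periodic}, so identifiability does hold in that case. By Section \ref{sec:three}, the second is not sufficient for any $q$.

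The short proofs also extend without change. The recovery of $(\sigma,l)$ in Theorem \ref{thm:periodic} uses nothing about the second kernel except its period. The proof of Theorem \ref{thm:rbf} shows that a sum of $k$ RBF kernels with $l_1<\dots<l_k$ is identifiable whenever $|X|\ge2k$.

\end{document}
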